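# Rebalance, Then Sell High

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor holding cash and one security would like to be rich whenever some constant rebalanced portfolio has been rich, however long that took. We determine exactly which such guarantees can be met, for any family of long-only rebalanced portfolios or mixtures of them. The test is one expectation, taken in a market that climbs steadily and crashes totally at the times of a Poisson process. We also find the undominated guarantees and a strategy for each. For a fixed payment triggered by round-dependent thresholds within a finite horizon, we show that Market still needs only rises and total crashes. For rebalancing fractions in a compact subinterval of $(0,1)$, the optimal horizon-free regret is asymptotically $\frac12\ln\ln W$ plus an explicit constant, where $W$ is the best capital. With two securities, no such guarantee that is uniform over an open set of portfolios improves on holding cash.

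*Keywords:* online investment, universal portfolios, probability-free option pricing, test martingales

## 1. Introduction

We study the following game between Investor and Market.

> Investor starts with capital $K_0=1$. In round $t=1,2,\dots$
> - Investor stakes an amount $S_t\in\mathbb R$ on the security.
> - Market announces the return $x_t\ge-1$.
> - The capital becomes $K_t=K_{t-1}+S_tx_t$.

A return of $-1$ is a *total crash*: the stake is lost, and the game goes on.

A simple way to buy low and sell high repeatedly is to keep a fixed fraction $\lambda\in(0,1]$ of one's capital in the security. This *constant rebalanced portfolio* has capital

$$W_t(\lambda)=\prod_{s\le t}(1+\lambda x_s).$$

The best fraction and the best moment to cash in are known only afterwards. Suppose that a fund promises, for all $\lambda$ and $y$, to hold at least $G(\lambda,y)$ from the moment that $W(\lambda)$ reaches $y$. The promise does not mention the number of rounds. Koolen and Vovk (2014) asked three questions about promises concerning one upcrossing of the price, and we ask them about this one.

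1. For which $G$ can the promise be kept?
2. Which of these $G$ cannot be improved?
3. What should the fund do?

We answer all three. The answers remain valid when the portfolios are replaced by any family of mixtures of them.

### 1.1. Related Work

#### 1.1.1. Trading once

Dawid et al. (2011) showed that an increasing right-continuous function $F\ge0$ of the running maximum of the price can be guaranteed iff $\int_1^\infty F(y)y^{-2}\,dy\le1$. Koolen and Vovk (2014) characterised the guarantees expressed in one upcrossing. They found that Brownian motion is the worst market, so that jumps are of no use to Market. We adopt their framework and their decomposition of a guarantee into level sets. In our problem the jumps are essential.

#### 1.1.2. Rebalancing

Cover (1991) competed with all rebalanced portfolios by mixing them. Ordentlich and Cover (1998) computed the exact cost of matching the best one at a known horizon $T$. For two assets the regret is $\frac12\ln T+O(1)$.

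In statistics the processes $W_t(\lambda)$ are the basic test martingales for a mean. They are usually controlled simultaneously by mixtures or by union bounds (Robbins and Siegmund, 1970; Howard et al., 2021; Orabona and Jun, 2024). These methods give sufficient conditions, which are sharp for special boundaries. Ming et al. (2026) proved that maximising over $\lambda$ is free at a fixed time for independent returns of nonpositive mean, and that this fails under sequential dependence.

Exact results are known for a single supermartingale (Koolen et al., 2025; de la Peña et al., 2026), and for an adapted sum compared with its compensator (arXiv:2612.33035). We obtain the exact worst case for a whole family of the martingales $W_t$.

### 1.2. Climax

Suppose that we must hold 1 as soon as $W(1)$ or $W(\frac12)$ reaches 2. Covering the two events separately costs $\frac12+\frac12$. We can do better because $W_t(\frac12)\ge\sqrt{W_t(1)}$. The capital

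$$\tfrac12W_t(\tfrac12)+\tfrac{2-\sqrt2}{4}W_t(1)$$

is at least 1 in either event, and it starts from $1-\sqrt2/4\approx0.646$.

To prove this optimal we need a fair random market that leaves the strategy no surplus. Brownian motion fails. When $W(1)$ doubles first, the rebalancer has gained from the fluctuations and holds more than $\sqrt2$. When $W(\frac12)$ doubles first, the security still has some value.

Both surpluses vanish if the security climbs smoothly at unit rate and crashes totally at the times of a unit-rate Poisson process. If neither portfolio ever doubles, the capital tends to zero. So in this market the event has probability exactly $1-\sqrt2/4$.

The strategy in this example does not generalise. With the fractions $\frac14$ and $\frac12$, every fixed mixture is too expensive (Section 4.2). The market does generalise: our main result is that it is the worst case for *every* guarantee.

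### 1.3. Overview of results

A *reference* is a probability measure $P$ on $(0,1]$. Its capital is $W_t(P)=\int W_t\,dP$, and we identify $\lambda$ with the point mass at $\lambda$. Fix a non-empty set $\mathcal R$ of references. Monotonicity is meant in the weak sense.

A *candidate guarantee* is a function $G:\mathcal R\times[1,\infty)\to[0,\infty)$ that is increasing and right-continuous in its second argument. It is an *adjuster* if some strategy ensures

$$K_t\ge G\Big(P,\max_{0\le s\le t}W_s(P)\Big)$$

for all $P\in\mathcal R$, all $t$ and all returns. An adjuster is *admissible* if no other adjuster is at least as large everywhere.

After climbing for time $\tau$ and crashing $n$ times, portfolio $\lambda$ has capital

$$Z_{\tau,n}(\lambda)=e^{\lambda\tau}(1-\lambda)^n .$$

We write $Z_{\tau,n}(\mu)=\int Z_{\tau,n}\,d\mu$, with $0^0=1$ and with $\tau=\infty$ understood as a limit.

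A *schedule* is an increasing sequence $d=(d_0,d_1,\dots)$ in $[0,\infty]$. Think of $d_n$ as the deadline for crash number $n+1$. Let $N$ be a unit-rate Poisson process with arrival times $\sigma_1<\sigma_2<\cdots$. The probability that it misses a deadline is

$$M(d)=\mathbb P(\sigma_{n+1}>d_n\text{ for some }n\ge0).$$

This is a classical quantity (Daniels, 1963). Let $e^{-d_n}A_n$ be the probability that $d_n$ is the first deadline missed. Splitting the event $\{N_{d_n}=n\}$ according to the first miss gives a recursion:

$$M(d)=\sum_{n:\,d_n<\infty}e^{-d_n}A_n,\qquad \sum_{k=0}^nA_k\frac{(d_n-d_k)^{n-k}}{(n-k)!}=\frac{d_n^n}{n!}.$$

A *threshold* is a function $g:\mathcal R\to[1,\infty]$. Its schedule is

$$d[g]_n=\inf\{\tau\ge0: Z_{\tau,n}(P)\ge g(P)\text{ for some }P\in\mathcal R\}.$$

Schedules of this form are called *tight*. In the other direction, the *frontier* of a schedule $d$ is the threshold

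$$g_d(P)=\sup_nZ_{d_n,n}(P)\quad\text{if }M(d)<1,\qquad g_d\equiv1\quad\text{if }M(d)=1.$$

For each level $h>0$, a candidate guarantee has the threshold $g^h(P)=\inf\{y\ge1:G(P,y)\ge h\}$ and the schedule $d^h=d[g^h]$. Its *saturation* is

$$\bar G(P,y)=\int_0^\infty\mathbf 1\{y\ge g_{d^h}(P)\}\,dh.$$

**Theorem 1 (Characterisation).** *A candidate guarantee $G$ is an adjuster iff*

$$\int_0^\infty M(d^h)\,dh\le1. \tag{1}$$

*It is admissible iff (1) is an equality and $G=\bar G$.*

Each tight schedule with $M(d)>0$ defines an elementary guarantee

$$G_d(P,y)=\frac{\mathbf 1\{y\ge g_d(P)\}}{M(d)}.$$

**Theorem 2 (Representation).**

*(a) Every elementary guarantee is an admissible adjuster.*

*(b) A candidate guarantee is an adjuster iff $G\le\int G_{e^h}\,Q(dh)$ for an increasing family $(e^h)_{h>0}$ of tight schedules and a measure $Q$ of mass at most 1 on $\{h:M(e^h)>0\}$. For admissible $G$ one can have equality, with $Q$ of mass 1.*

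*(c) Let $\mathcal R$ consist of all point masses. A schedule with $0<M(d)<1$ is tight iff it is finite and concave in $n$, or $d_1=\infty$.*

Concave sequences thus take the place of the north-west sets of Koolen and Vovk.

### 1.4. Outline

Section 2 turns guarantees into options. Section 3 states their prices, treats thresholds that depend on the round, and deduces Theorem 1. Section 4 contains examples, including the optimal horizon-free regret. The pricing theorems are proved in Section 5 and the representation in Section 6. Section 7 discusses testing and the case of two securities.

## 2. Reduction to Option Pricing

An *option* is a function $X\ge0$ of finite return sequences. Its *upper price* $\overline{\mathbb E}[X]$ is the infimum of the initial capitals from which some strategy ensures $K_t\ge X(x_1,\dots,x_t)$ on every finite sequence. The *upper probability* of an event is the upper price of the indicator that it has occurred.

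Lower bounds come from fair markets. If each return takes finitely many values and has conditional mean zero, then every strategy has constant expected capital. Hence $\overline{\mathbb E}[X]\ge\mathbb E X(x_1,\dots,x_T)$ for all $T$.

The option belonging to $G$ is

$$X_G=\sup_{P\in\mathcal R}G\Big(P,\max_{s\le t}W_s(P)\Big).$$

Let $E_g$ be the event that $W_s(P)\ge g(P)$ for some $s\le t$ and $P\in\mathcal R$. By right-continuity, $E_{g^h}$ holds for $h<X_G$ and fails for $h>X_G$. Therefore

$$X_G=\int_0^\infty\mathbf 1_{E_{g^h}}\,dh. \tag{2}$$

## 3. Characterisation of candidate guarantees

**Theorem 3.** *For every candidate guarantee,*

$$\overline{\mathbb E}[X_G]=\int_0^\infty M(d^h)\,dh.$$

*In particular, $E_g$ has upper probability $M(d[g])$. A finite price is attained by a strategy with $0\le S_t\le K_{t-1}$. The price is unchanged if Market must choose $x_t>-1$.*

This gives the first half of Theorem 1. The proof passes through a result in which rounds are counted. Market then has no time to climb slowly, but still has no use for partial losses.

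**Theorem 4.** *Fix a horizon $T$ and thresholds $g_0,\dots,g_T$. For a bounded Borel function $w\ge0$ on $(0,1]$, put $V_t(w)=0$ if $\int w\,dP\ge g_s(P)$ for some $P\in\mathcal R$ and some $s\in\{t,\dots,T\}$. Otherwise put $V_T(w)=1$ and, for $t<T$,*

$$V_t(w)=\inf_{a\ge0}\frac{V_{t+1}\big((1+\lambda a)w\big)+a\,V_{t+1}\big((1-\lambda)w\big)}{1+a}. \tag{3}$$

*Then the event that $W_t(P)\ge g_t(P)$ for some $t\le T$ and $P\in\mathcal R$ has upper probability $1-V_0(1)$.*

Both theorems are proved in Section 5. We first record three facts about the Poisson market.

**Lemma 5.**

*(a) For a finite measure $\mu$ on $(0,1]$ of mass $m$, the process $Z_{\tau,N_\tau}(\mu)$ tends to zero almost surely. It reaches $[1,\infty)$ with probability $\min(m,1)$.*

*(b) If $d'\le d$, $d'\ne d$ and $M(d)<1$, then $M(d')>M(d)$.*

*(c) If $d=d[g]$, then $g_d\le g$ and $M(d[g_d])=M(d)$. If also $M(d)<1$, then $d[g_d]=d$.*

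*Proof.* (a) The process is a nonnegative martingale without upward jumps. Put

$$s(\lambda)=-\frac{\ln(1-\lambda)}{\lambda},$$

which increases strictly from 1 to $\infty$ on $(0,1)$. Then $\ln Z_{\tau,n}(\lambda)=\lambda(\tau-ns(\lambda))$. Since $N_\tau/\tau\to1$, we have $Z_{\tau,N_\tau}\to0$ uniformly on each $[\epsilon,1]$. By Fatou's lemma, the limit of the martingale has mean at most $\mu((0,\epsilon))$ for every $\epsilon$, so it vanishes. Optional stopping gives the second claim.

(b) Choose $n$ and $T$ with $d'_n<T<d_n$. Since $M(d)<1$, we have $d_0>0$. Also, for some $m$, the deadlines $d_m,d_{m+1},\dots$ are all met with positive probability given $N_T=m$. This remains true for larger $m$, so take $m>n$. With positive probability $N_T=m$, the first $n$ arrivals precede $d_0$, and the other $m-n$ lie in $(d'_n,T)$. So with positive probability $d$ is met while $d'$ is missed.

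(c) The case $M(d)=1$ is immediate. Otherwise every $d_n$ is positive, and continuity gives $Z_{d_n,n}(P)\le g(P)$. Hence $g_d\le g$ and $d[g_d]\le d$. Now $Z_{\tau,n}(P)$ is either zero or strictly increasing in $\tau$. So it is below $g_d(P)$ for $\tau<d_n$, which gives $d[g_d]\ge d$. ∎

**Corollary 6.** *An adjuster is admissible iff its price is 1 and $G=\bar G$.*

*Proof.* We first show that $\bar G$ is an adjuster above $G$ with the same price. Lemma 5(c) gives $G\le\bar G$. If $g_{d^h}(P)\le y$, then $M(d^h)\ge1/y$ by parts (a) and (c). So $\bar G$ is finite, and it is right-continuous by dominated convergence.

The frontiers $g_{d^h}$ increase with $h$. The threshold of $\bar G$ at level $h$ therefore lies between $g_{d^{h'}}$ and $g_{d^h}$ for every $h'<h$. Its miss probability lies between $M(d^h)$ and $M(d^{h'})$. A monotone function is continuous almost everywhere, so the prices agree.

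An admissible $G$ thus equals $\bar G$. Its price is 1, since otherwise we could add a constant.

Conversely, let $G=\bar G$ have price 1, and let $G'\ge G$ be an adjuster. Its schedules satisfy $d'^h\le d^h$, and (1) forces $M(d'^h)=M(d^h)$ for almost all $h$. For such $h$, either both values are 1 or the schedules coincide by Lemma 5(b). In both cases the frontiers coincide. Hence $G'\le\overline{G'}=\bar G=G$. ∎

## 4. Example Adjusters

### 4.1. One reference

If $\mathcal R=\{P\}$, Lemma 5(a) gives $M(d[g])=1/g(P)$. The price of $G(P,y)=F(y)$ is then

$$\int_0^\infty\frac{dh}{g^h(P)}=\int_1^\infty\frac{F(y)}{y^2}\,dy,$$

which is the test of Dawid et al. (2011).

### 4.2. Mixtures are not enough

Take the references $\frac14$ and $\frac12$, both with threshold 2. The schedule is

$$d_n=\min\{4\ln2+ns(\tfrac14),\ 2\ln2+ns(\tfrac12)\}.$$

The first term is the smaller one exactly when $n\ge6$. The two doubling events have Poisson probability $\frac12$ each and they overlap, so $M(d)<1$.

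**Proposition 7.** *Let $\nu$ be a finite measure on $(0,1]$ such that $\max_{s\le t}\int W_s\,d\nu\ge1$ whenever one of these two references has doubled by round $t$. Then the mass of $\nu$ strictly exceeds $M(d)$.*

*Proof.* Assume that the mass is at most $M(d)$. Let $d'_n=\inf\{\tau:Z_{\tau,n}(\nu)\ge1\}$. For $\tau>d_n$, consider $n$ total crashes followed by $k$ returns equal to $\tau/k$. For large $k$ a reference doubles, so $Z_{\tau,n}(\nu)\ge1$. Thus $d'\le d$, and Lemma 5(a,b) forces $d'=d$.

Put $q(\lambda)=e^{\lambda s(1/4)}(1-\lambda)$. Then $\int16^\lambda q^n\,d\nu=1$ for all $n\ge6$, so

$$\int16^\lambda q^6(1-q)^2\,d\nu=0.$$

Hence $\nu$ is concentrated on $\{\frac14,1\}$, and $\int16^\lambda q^n\,d\nu=1$ holds for $n=1$ too. This says that $d'_1=4\ln2+s(\frac14)\ne d_1$, a contradiction. ∎

### 4.3. Approximately ideal adjusters

Consider guarantees $G(\lambda,y)=F(y)$ that treat all fractions in an interval alike.

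If the interval is $(0,\lambda_1]$, nothing beats cash. For a constant finite threshold, the choice $\lambda=n^{-1/2}$ gives $d_n\le n+O(\sqrt n)$. The law of the iterated logarithm then gives $M(d)=1$, so the price is $\sup F$.

Away from zero we can come close to the ideal $F(y)=y$. Fix $I=[\lambda_0,\lambda_1]$ with $0<\lambda_0<\lambda_1<1$. Write $W_t^*=\max_{\lambda\in I}W_t(\lambda)$ and

$$\kappa(\lambda)=\frac{\lambda}{1-\lambda}+\ln(1-\lambda),\qquad J(\lambda)=\frac1{(1-\lambda)\sqrt{2\pi\kappa(\lambda)}},\qquad C=\int_IJ(\lambda)\,d\lambda .$$

**Proposition 8.**

*(a) The upper probability $p(y)$ that $W^*$ reaches $y$ satisfies $p(y)\sim C\sqrt{\ln y}/y$ as $y\to\infty$.*

*(b) The guarantee $F(y)$ on $I$ has finite price iff $\int_1^\infty F(y)\sqrt{\ln y}\,y^{-2}\,dy<\infty$.*

*(c) Consider the constants $r$ for which there are a level $y_0$ and a strategy with $K_0=1$ and nonnegative capital such that*

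$$\ln W_t^*-\ln K_t\le\tfrac12\ln\ln W_t^*+r\qquad\text{whenever }W_t^*\ge y_0.$$

*Their infimum is $\ln C$.*

*Proof.* We compare with mixtures by Laplace's method, as is customary for curved boundaries (Lerche, 1986). Let $I'\subset(0,1)$ be a compact interval with $I$ in its interior. For real $\tau$ and real $n\ge0$, put

$$\phi(\lambda)=\lambda\tau+n\ln(1-\lambda),\qquad L=\max_I\phi,\qquad \Lambda(H)=\sqrt L\int_He^{\phi-L}J\,d\lambda .$$

We claim that, uniformly in $(\tau,n)$ as $L\to\infty$,

$$\Lambda(I)\le1+o(1),\qquad\Lambda(I')\ge1-o(1). \tag{4}$$

For $L>0$ we have $\tau\ge\max(L,n)$. It suffices to check (4) along sequences on which $\theta=1-n/\tau$ has a limit $\theta_*$. Note that $\phi'(\lambda)=\tau(\theta-\lambda)/(1-\lambda)$.

If $\theta_*\notin I$, then $|\phi'|$ is at least a constant times $L$ near $I$. Hence $\Lambda(I)\to0$. Also $\phi\ge L$ on a fixed interval adjoining $I$, so $\Lambda(I')\to\infty$.

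If $\theta_*\in I$, the maximiser $\hat\lambda$ of $\phi$ on $I$ tends to $\theta_*$, and $L/n\to\kappa(\theta_*)$. For $m\in\{\theta,\hat\lambda\}$, let $\phi_m$ be $\phi$ minus its tangent at $m$. Since $\phi''=-n/(1-\lambda)^2\le-n$, the substitution $\lambda=m+z/\sqrt n$ and dominated convergence give

$$\sqrt L\int_{I'}e^{\phi_m}J\,d\lambda\to\sqrt{2\pi\kappa(\theta_*)}\,(1-\theta_*)J(\theta_*)=1.$$

We have $\phi-L\le\phi_{\hat\lambda}$ on $I$ and $\phi-L\ge\phi_\theta$ everywhere. This proves (4).

(a) Let $d$ be the schedule of the constant threshold $y$ on $I$. At each $(d_n,n)$ we have $L=\ln y$. Let $\nu_H$ have density $J\sqrt{\ln y}/y$ on $H$, so that $Z_{d_n,n}(\nu_H)=\Lambda(H)$. For fixed $\eta\in(0,1)$ and large $y$, (4) gives

$$(1-\eta)Z_{d_n,n}(\nu_I)\le1\le(1+\eta)Z_{d_n,n}(\nu_{I'})\qquad\text{for all }n.$$

By Lemma 5(a), $M(d)$ lies between the masses of $(1-\eta)\nu_I$ and $(1+\eta)\nu_{I'}$. Now let $\eta\downarrow0$ and $I'\downarrow I$.

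(b) The price is $F(1)+\int_{(1,\infty)}p\,dF$. Apply (a) and Fubini's theorem, using $\int_y^\infty\sqrt{\ln z}\,z^{-2}dz\sim\sqrt{\ln y}/y$.

(c) Stopping such a strategy when $W^*\ge y$ shows that $p(y)\le e^r\sqrt{\ln y}/y$ for large $y$. Hence $r\ge\ln C$.

For the converse we use a tangent version of an inequality of Fan et al. (2015). For $x\ge-1$, let $\ell(\lambda)=\lambda^{-1}\ln(1+\lambda x)$. Then

$$-\lambda^2\ell'(\lambda)=\int_0^\lambda\frac{zx^2\,dz}{(1+zx)^2},\qquad\lambda^2s'(\lambda)=\int_0^\lambda\frac{z\,dz}{(1-z)^2}.$$

The ratio of the integrands decreases in $z$, so $\ell$ is a convex decreasing function of $s$. Summing over rounds, the same holds for $\lambda^{-1}\ln W_t(\lambda)$. Its tangent at the best fraction in $I$ yields a function $\phi\le\ln W_t$ of the above form with $L=\ln W_t^*$. By (4), the mixture with density proportional to $J$ on $I'$ achieves every $r>\ln\int_{I'}J$. ∎

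## 5. Proof of Theorems 3 and 4

### 5.1. Intuitive picture

Market has two ways to depart from the Poisson market: a partial loss and a sudden rise. Returns commute, so the effect of either can be studied by postponing it until a threshold is about to be reached. At that point we compare with the single reference concerned, whose price is linear. Partial losses turn out to be useless at every horizon. Sudden rises are useless when time is free.

A *state* is a bounded Borel function $w\ge0$ on $(0,1]$. A return $x$ multiplies the state by $u_x=1+\lambda x$, and we abbreviate $u_{-1}$ to $c$. A *target* is a finite measure $\mu$ on $(0,1]$. A threshold $g$ gives the targets $P/g(P)$ with $g(P)<\infty$. Put

$$f_\mu(w)=1-\int w\,d\mu,$$

and say that $w$ *meets* $\mu$ if $f_\mu(w)\le0$. Since $f_\mu$ is affine,

$$f_\mu(u_aw)+af_\mu(cw)=(1+a)f_\mu(w),\qquad f_\mu(u_{-b}w)=(1-b)f_\mu(w)+bf_\mu(cw). \tag{5}$$

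For a set $\Pi$ of targets, let $d_n(w)$ be the infimum of the $\tau\ge0$ for which $Z_{\tau,n}w$ meets a target. Define

$$V(w)=1-M(d(w)).$$

For finite $\Pi$, this is the probability that the process $Z_{\tau,N_\tau}w$ never meets a target. For general $\Pi$, it is the decreasing limit of its values on finite subsets. Indeed, countably many targets determine all the infima $d_n(w)$, and the arrival times have no atoms.

### 5.2. Lower bound from Market strategy

For Theorem 4, Market picks a nearly optimal $a$ in (3). It plays $a$ with probability $1/(1+a)$ and $-1$ otherwise. Once a present or future threshold is met, it plays zero. This fair market produces the event with probability arbitrarily close to $1-V_0(1)$.

For Theorem 3, let the *$\epsilon$-market* use $a=\epsilon$ in every round. We claim that, from any state $w$,

$$\liminf_{\epsilon\downarrow0}\mathbb P_\epsilon(\text{some target is eventually met})\ge1-V(w). \tag{6}$$

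It suffices to treat finite $\Pi$. Realise the number of rises between crashes $j-1$ and $j$ as $\lfloor(\sigma_j-\sigma_{j-1})/\ln(1+\epsilon)\rfloor$, where $\sigma_0=0$. The state just before crash $n+1$ then converges uniformly to $Z_{\sigma_{n+1},n}w$.

If the Poisson market meets $\mu$ while $N_\tau=n$, then $f_\mu(Z_{\sigma_{n+1},n}w)<0$. So for small $\epsilon$ the $\epsilon$-market meets $\mu$ too, even with strict inequality. Fatou's lemma gives (6).

The $\epsilon$-market does not depend on the targets. By (2), monotone convergence in the horizon, and Fatou's lemma in $h$,

$$\overline{\mathbb E}[X_G]\ge\int_0^\infty M(d^h)\,dh.$$

The same argument applies to returns $\epsilon$ and $-1+\epsilon$ with probabilities $1-\epsilon$ and $\epsilon$. So the bound persists when total crashes are forbidden.

### 5.3. Upper bound from Investor strategy

#### 5.3.1. Partial losses

In the setting of Theorem 4, let $\Pi_t$ be the set of targets given by $g_t,\dots,g_T$. Thus $\Pi_0\supseteq\dots\supseteq\Pi_T$.

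**Lemma 9.** *If $t<T$, $0<b<1$ and $w$ meets no target in $\Pi_{t+1}$, then*

$$V_{t+1}(u_{-b}w)\ge(1-b)V_t(w)+bV_{t+1}(cw).$$

*Proof.* By backward induction, each $V_t$ is the decreasing limit of its versions for finite subsets of $\Pi_0$. So assume that $\Pi_0$ is finite. Write $\|w\|_t=\max_{\mu\in\Pi_t}\int w\,d\mu$, with $\max\emptyset=0$.

*Extending the value beyond the targets.* For states with $\|cw\|_{t+1}<1$, define

$$\tilde V_t(w)=\begin{cases}V_t(w)&\text{if }\|w\|_{t+1}<1,\\[2pt] V_{t+1}(cw)\displaystyle\min_{\mu\in\Pi_{t+1}}\frac{f_\mu(w)}{f_\mu(cw)}&\text{otherwise.}\end{cases}$$

The second expression is at most zero, so $\tilde V_t\le V_t$. Moreover,

$$\tilde V_t(w)\le V_{t+1}(cw)\frac{f_\mu(w)}{f_\mu(cw)}\qquad\text{for all }\mu\in\Pi_{t+1}. \tag{7}$$

In the second case this holds by definition. In the first case, use in (3) the rise $a$ that just meets $\mu$, a bold bet in the sense of Dubins and Savage (1965). By (5), it satisfies $a/(1+a)=f_\mu(w)/f_\mu(cw)$. If $\int w\,d\mu=0$ there is no such rise, and we let $a\to\infty$ instead.

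*The induction.* We prove by backward induction on $t$ the stronger statement

$$V_{t+1}(u_{-b}w)\ge(1-b)\tilde V_t(w)+bV_{t+1}(cw)\qquad\text{whenever }\|u_{-b}w\|_{t+1}\le1. \tag{8}$$

Since $c<u_{-b}$ on $(0,1]$, the condition implies $\|cw\|_{t+1}<1$. So the right side is defined.

If $\|u_{-b}w\|_{t+1}=1$, apply (7) to a target attaining the maximum. By (5), the right side of (8) is at most zero. If $\|u_{-b}w\|_{t+1}<1$ and $t+1=T$, the left side is 1. In both cases (8) holds.

In the remaining case, $V_{t+1}(u_{-b}w)$ is given by (3). We may restrict the infimum to those $a$ with $\|u_au_{-b}w\|_{t+2}\le1$, because the objective increases in $a$ once a target is met. Fix such an $a$ and put

$$A=V_{t+1}(cw),\qquad B=V_{t+2}(cu_aw),\qquad D=V_{t+2}(c^2w).$$

The induction hypothesis applies to $u_aw$ and to $cw$, and $\tilde V_{t+1}(cw)=A$. It gives

$$V_{t+2}(u_au_{-b}w)+aV_{t+2}(cu_{-b}w)\ge(1-b)\big[\tilde V_{t+1}(u_aw)+aA\big]+b\,[B+aD].$$

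It therefore suffices to show that $(1-b)\Delta_1+b\Delta_2\ge0$, where

$$\Delta_1=\tilde V_{t+1}(u_aw)+aA-(1+a)\tilde V_t(w),\qquad\Delta_2=B+aD-(1+a)A.$$

The recursion gives $\Delta_2\ge0$. If $\|u_aw\|_{t+2}<1$, it also gives $\Delta_1\ge0$, and we are done.

Otherwise let $\mu\in\Pi_{t+2}$ attain the minimum defining $\tilde V_{t+1}(u_aw)$, and write $f=f_\mu$. Then $\tilde V_{t+1}(u_aw)=rB$ with $r=f(u_aw)/f(cu_aw)\le0$. By (5) and the restriction on $a$,

$$\xi:=(1-b)r+b=\frac{f(u_{-b}u_aw)}{f(cu_aw)}\in[0,b].$$

Put

$$\theta=\frac{A}{f(cw)},\qquad\beta=B-\theta f(cu_aw),\qquad\delta=D-\theta f(c^2w).$$

Inequality (7) at $(t,w)$ gives $\tilde V_t(w)\le\theta f(w)$. At $(t+1,cw)$ it gives $\delta\ge0$. The multiples of $\theta$ cancel by (5), leaving $\Delta_1\ge r\beta$ and $\Delta_2=\beta+a\delta$. Hence

$$(1-b)\Delta_1+b\Delta_2\ge\xi\beta+ba\delta=\xi\Delta_2+(b-\xi)a\delta\ge0.\qquad∎$$

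*Proof of Theorem 4.* Investor starts with $1-V_0(1)$. While $w=W_t$ meets no target in $\Pi_t$, Investor stakes $S=V_{t+1}(cw)-V_t(w)$. For every $x\ge-1$,

$$V_{t+1}(u_xw)\ge V_t(w)-xS.$$

This follows from (3) for $x\ge0$ and from Lemma 9 for $-1<x<0$, and it is an equality for $x=-1$. So the capital stays at least $1-V_t(W_t)$. Investor stops at time $T$, or as soon as $W_t$ meets a target in $\Pi_t$. In the latter case the capital is at least 1. ∎

#### 5.3.2. Sudden rises

We return to the horizon-free problem, with a finite set $\Pi$ of targets. The next lemma uses the path-switching argument of Karlin and McGregor (1959).

**Lemma 10.** *If $w$ meets no target and $\mu\in\Pi$, then $V(w)f_\mu(cw)\le V(cw)f_\mu(w)$.*

*Proof.* Call a counting path $n(\cdot)$ *safe* if $Z_{\tau,n(\tau)}w$ never meets a target, and *$\mu$-safe* if it never meets $\mu$. Each condition constrains the path separately at each time, and is preserved when the path is raised.

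Let $N$ and $N'$ be independent unit-rate Poisson processes started from 0 and 1. By Lemma 5(a),

$$V(w)f_\mu(cw)=\mathbb P(N\text{ is safe and }N'\text{ is }\mu\text{-safe}).$$

Exchange the two paths after they first meet, if they do. By the strong Markov property, this preserves their joint law. Almost surely they never jump together, so $N'>N$ before they meet. On the displayed event, both paths are therefore safe up to the meeting. After the exchange, the path started from 1 is safe and the path started from 0 is $\mu$-safe. That event has probability $V(cw)f_\mu(w)$. ∎

**Lemma 11.** *For every state $w$ and every $a\ge0$,*

$$\Psi(w):=V(u_aw)+aV(cw)-(1+a)V(w)\ge0.$$

*Proof.* Suppose first that $u_aw$ meets a target $\mu$. If $w$ meets a target too, then $V(w)=0$ and the claim is clear. Otherwise $0<(1+a)f_\mu(w)\le af_\mu(cw)$ by (5). Lemma 10 then gives $aV(cw)\ge(1+a)V(w)$.

In general, put $w_\tau=Z_{\tau,N_\tau}w$, and let $\zeta$ be the first time that $u_aw_\tau$ meets a target. Before $\zeta$, none of the three states $u_aw_\tau\ge w_\tau\ge cw_\tau$ meets a target. Applying the strong Markov property to each of them gives

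$$\Psi(w)=\mathbb E\,\Psi(w_{\min(\zeta,\tau)}).$$

On $\{\zeta<\infty\}$ we have $\Psi(w_\zeta)\ge0$, by right-continuity and the first paragraph. On $\{\zeta=\infty\}$, Lemma 5(a) and the union bound $V(v)\ge1-\sum_{\mu\in\Pi}\int v\,d\mu$ show that all three values of $V$ tend to 1. So $\Psi(w_\tau)\to0$ there. Bounded convergence completes the proof. ∎

#### 5.3.3. The strategy

*Proof of Theorem 3.* Let $\Pi$ be finite, and let $V^{(k)}$ be the value (3) with $k$ rounds left and the targets $\Pi$ in every round. Lemma 11 and induction give $V^{(k)}\ge V$. Taking $a=\epsilon$ throughout and using (6) gives $\limsup_kV^{(k)}\le V$. Hence $V^{(k)}\to V$.

We may now pass to the limit in Lemma 9. Together with Lemma 11, this shows that for every state $w$ that meets no target,

$$V(u_xw)\ge V(w)-x\big(V(cw)-V(w)\big)\qquad\text{for all }x\ge-1. \tag{9}$$

Taking limits along finite subsets extends (9) to every $\Pi$.

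For a threshold $g$, Investor starts with $1-V(1)=M(d[g])$ and stakes

$$S_{t+1}=V(cW_t)-V(W_t) \tag{10}$$

until $E_g$ occurs, and nothing afterwards. In words, the stake is the amount by which a total crash would lower the price. By (9), the capital stays at least $1-V(W_t)$ until $E_g$ occurs, and at least 1 from then on. Also $0\le S_{t+1}\le1-V(W_t)\le K_t$ while Investor is trading.

For a guarantee $G$ with $\int M(d^h)\,dh<\infty$, integrate these strategies for the thresholds $g^h$ over $h$. The stakes are measurable in $h$, because both $V$ and the indicator of $E_{g^h}$ are monotone in $h$. They are integrable, because the capital at level $h$ is at most $M(d^h)\prod_{s\le t}(1+|x_s|)$. By (2), the total capital dominates $X_G$. This matches the lower bound of Section 5.2. ∎

## 6. Proof of Theorem 2

### 6.1. From schedules to adjusters

The guarantee $G_d$ has threshold $g_d$ at the levels $h\le1/M(d)$, and threshold $\infty$ above them. By Lemma 5(c), its price is 1 and it equals its saturation. Corollary 6 gives (a).

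Given $(e^h)$ and $Q$ as in (b), integrate the strategies for $G_{e^h}$ against $Q$. Measurability and integrability follow as in Section 5.3.3. This proves sufficiency in (b).

### 6.2. From adjusters to schedules

For an adjuster $G$, take $e^h=d^h$ and $Q(dh)=M(d^h)\,dh$. The mass of $Q$ is at most 1 by (1). Levels with $M(d^h)=0$ have infinite frontier and contribute nothing to $\bar G$. Hence

$$\int G_{d^h}\,Q(dh)=\bar G\ge G.$$

For admissible $G$, Corollary 6 gives equality and unit mass. This completes (b).

For (c), let $d=d[g]$. If $g$ is infinite on $(0,1)$, then $d_1=\infty$. Otherwise $d$ is the infimum of the affine sequences

$$n\mapsto\lambda^{-1}\ln g(\lambda)+ns(\lambda),\qquad\lambda<1,$$

except that the reference $\lambda=1$ may lower $d_0$. Such a sequence is finite and concave.

Conversely, a schedule with $d_1=\infty$ comes from the threshold with $g(1)=e^{d_0}$ and $g=\infty$ elsewhere. Now let $d$ be finite and concave with $M(d)<1$. Every increment exceeds 1. Otherwise $d_n-n$ would be bounded above, whereas $\limsup_n(\sigma_{n+1}-n)=\infty$ almost surely.

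Choose $\lambda_n$ with $s(\lambda_n)=d_{n+1}-d_n$. By concavity, $d_k-ks(\lambda_n)$ is largest at $k=n$, so $g_d(\lambda_n)=Z_{d_n,n}(\lambda_n)$. Thus $d[g_d]\le d$. The reverse inequality follows as in Lemma 5(c), so $d$ is tight. ∎

## 7. Discussion/Conclusion

One market prices every guarantee expressed in the running maxima of long-only rebalanced portfolios, or of their mixtures, on one security. The optimal stake (10) at each level is a difference of two Poisson boundary-crossing probabilities.

### 7.1. Applications

Sequential e-values are adapted nonnegative random variables with conditional mean at most 1. Writing them as $1+x_t$ turns Theorem 3 into an exact form of Ville's inequality for a family of test martingales.

**Corollary 12.** *For sequential e-values $1+x_t$ and any threshold $g$,*

$$\mathbb P\big(W_t(P)>g(P)\text{ for some }t\text{ and some }P\in\mathcal R\big)\le M(d[g]).$$

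*The bound is approached by independent, identically distributed two-point variables.*

*Proof.* For each $t$ the event is a union of open sets of return sequences, so countably many references suffice. By monotone convergence we may take finitely many. The capital of strategy (10) is then a nonnegative supermartingale that reaches 1 on the event, and Ville's inequality applies. Sharpness is (6), which was proved with strict inequality. ∎

This gives the exact size of each such test of the hypothesis that nonnegative observations have mean at most 1. The size is the same for independent, identically distributed data as under arbitrary sequential dependence.

### 7.2. Several securities

The restriction to one security is necessary. With two securities, returns are vectors, and $W_t(\lambda)=\prod_{s\le t}(1+\lambda\cdot x_s)$.

**Proposition 13.** *Let $O$ be a non-empty open subset of $\{\lambda_1,\lambda_2>0,\ \lambda_1+\lambda_2<1\}$, and let $y>1$. The event that $W(\lambda)$ reaches $y$ for some $\lambda\in O$ has upper probability 1.*

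*Proof.* Suppose that the event has not yet occurred, and that $W>\frac12$ on a non-empty open subset of $O$, as it is initially. Pick non-parallel $\lambda$ and $\lambda'$ in this subset. Pick a small vector $z$ with $\lambda'\cdot z=0\ne\lambda\cdot z$, and let Market play $\pm z$ by fair coin tosses.

The martingale $W(\lambda)$ tends to zero and at most doubles in a round. So it reaches $y$ with probability at least $1/(4y)$, and within some fixed number of rounds with probability at least $1/(5y)$. Meanwhile $W(\lambda')$ does not change. After those rounds we still have $W>\frac12$ near $\lambda'$, and Market can repeat the construction. The probability of $k$ failures is at most $(1-1/(5y))^k$. ∎

### 7.3. Future work

Our exact characterisation concerns guarantees that stay in force once triggered. For guarantees in terms of current capital we have only the asymptotic result of Proposition 8(c). For round-dependent thresholds we have the recursion (3), but no closed form. Finally, one could let each rebalanced portfolio start at a time chosen in hindsight. That problem contains both the Brownian worst case of Koolen and Vovk and the Poisson worst case found here.

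## References

Cover, T. M., 1991. Universal portfolios. Mathematical Finance 1, 1–29.

Daniels, H. E., 1963. The Poisson process with a curved absorbing boundary. Bulletin of the International Statistical Institute 40, 994–1008.

Dawid, A. P., De Rooij, S., Grünwald, P., Koolen, W. M., Shafer, G., Shen, A., Vereshchagin, N., Vovk, V., 2011. Probability-free pricing of adjusted American lookbacks. arXiv:1108.4113.

de la Peña, V. H., Klass, M. J., de la Peña, V. K., Ly, A., Neishloss, L., Lin, F., 2026. The exact Ville identity with applications to e-values. arXiv:2607.04620.

Dubins, L. E., Savage, L. J., 1965. How to Gamble If You Must. McGraw-Hill.

Fan, X., Grama, I., Liu, Q., 2015. Exponential inequalities for martingales with applications. Electronic Journal of Probability 20, 1–22.

Howard, S. R., Ramdas, A., McAuliffe, J., Sekhon, J., 2021. Time-uniform, nonparametric, nonasymptotic confidence sequences. Annals of Statistics 49, 1055–1080.

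Karlin, S., McGregor, J., 1959. Coincidence probabilities. Pacific Journal of Mathematics 9, 1141–1164.

Koolen, W. M., Pérez-Ortiz, M. F., Lardy, T., 2025. A generalisation of Ville's inequality to monotonic lower bounds and thresholds. arXiv:2502.16019.

Koolen, W. M., Vovk, V., 2014. Buy low, sell high. Theoretical Computer Science 558, 144–158.

Lerche, H. R., 1986. Boundary Crossing of Brownian Motion. Lecture Notes in Statistics 40. Springer.

Ming, J., Ramdas, A., Shen, Y., Wang, R., Waudby-Smith, I., 2026. Combining e-values using demi-supermartingales. arXiv:2603.10329.

Orabona, F., Jun, K.-S., 2024. Tight concentrations and confidence sequences from the regret of universal portfolio. IEEE Transactions on Information Theory 70, 436–455.

Ordentlich, E., Cover, T. M., 1998. The cost of achieving the best portfolio in hindsight. Mathematics of Operations Research 23, 960–982.

Robbins, H., Siegmund, D., 1970. Boundary crossing probabilities for the Wiener process and sample sums. Annals of Mathematical Statistics 41, 1410–1429.

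*Sharp tail bounds for adapted sums in terms of their compensators*, 2026. arXiv:2612.33035.
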